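# Invariance of optimal Bayesian classifiers when the prior is held fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian classifiers are known to be invariant to invertible transformations of the features, provided that the model is transformed along with the data. We ask whether they can be invariant under one fixed proper prior and still be consistent for all distributions with densities. We first characterize, up to null sets, the rules that are the unique optimal Bayesian classifier of some prior at all sample sizes. We deduce that, for any group of Borel transformations, an invariant and consistent optimal Bayesian classifier exists as soon as any invariant and consistent rule does. This covers affine maps and coordinatewise increasing maps. The priors obtained are carried by discrete distributions, and we prove two obstructions to using continuous ones. Under continuity, moment and overlap conditions at a single point, invariance to dilations about that point rules out consistency. On the line, with no regularity conditions, invariance to increasing maps is impossible if the prior gives any mass to atomless distributions whose two classes are separated by a threshold.

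*Keywords:* Bayesian classification; Consistency; Exchangeability; Invariance; Ranks

## 1. Introduction

Dalton and Dougherty [1,2] place a prior on an uncertainty class of feature-label distributions, and call a classifier with least posterior expected error an *optimal Bayesian classifier* (OBC). The first two properties established in [2] are invariance to invertible transformations and convergence to the Bayes classifier. Their invariance theorem moves every distribution in the model along with the data, so it serves a user who knows which transformation was applied. When measurements have passed through an unknown monotone response, one needs a rule that returns the same labels whatever the transformation was. We ask whether an OBC can be invariant in this sense, with its prior held fixed, and still converge to the Bayes classifier.

Symmetry of the prior cannot provide this. A proper prior invariant to translations would give a single observation a translation-invariant probability law. The classical remedy is an improper Haar prior [3]. For increasing maps of the line, Hill [4] showed that no countably additive exchangeable model makes the next observation equally likely to fall in each gap of the sample, although finitely additive models do [5]; see [6] for a recent account. These results concern predictive probabilities. A classifier retains only which of two probabilities is larger, so it may have more symmetry than its prior. Gnedin [7] found this effect in a stopping problem with a fixed horizon.

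We show that the answer is positive for every group that admits an invariant consistent rule at all (Theorem 2). This rests on a description of the rules that a prior can determine (Theorem 1). The priors we construct are carried by finitely supported distributions. Regular priors on overlapping densities fail already for dilations (Theorem 3), although they can come close (Theorem 4). Our main negative result, Theorem 5, assumes no regularity: on the line, a prior whose OBC is invariant to increasing maps must give probability zero to atomless distributions with separated classes. Thus a rank-based OBC can learn every threshold problem that has a density, but only if its prior rules all of them out.

Consistent nonparametric priors for binary regression are known [8], but they are tied to a choice of coordinates. Ryabko [9] showed that a Bayesian predictor can match any predictor on a finite alphabet to within $O(\log n)$ in cumulative logarithmic loss. The proof of Theorem 2 views a rule as an orientation of a graph of labelings, an idea from [10]. Acyclic orientations within a factor of two of the optimal worst-case error appear in [11,12]. Asilis et al. [12] also select orientations by a convex program, a device we borrow, and interpret the result as posterior sampling. Their prior depends on the unlabeled sample, whereas ours is chosen before any data and serves every sample size.

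We now fix definitions. The feature space is $\mathcal X=\mathbb R^D$. A prior $\pi$ is a countably additive probability on feature-label distributions $P_\theta$. Given $\theta$, the pairs $(X_i,Y_i)$ are i.i.d. from $P_\theta$, and $\Pr$ denotes their law averaged over $\pi$. A *rule* $\psi$ is a sequence of Borel maps $\psi_n(x;S_n)\in\{0,1\}$, $n\ge0$, where $S_n$ consists of $n$ labeled points. Under a fixed distribution $P$, its expected error is $R_n(\psi,P)$, the Bayes error is $\varepsilon^*(P)$, and $c=P(Y=0)$.

Put $N=n+1$ and treat $X_N$ as the test point. A rule is an OBC for $\pi$ if it minimizes $\Pr(\psi_n(X_N;S_n)\ne Y_N)$ for each $n$. This is definition (1) of [2], taken over all measurable classifiers and required for almost every sample. Let $m(\mathbf x,\mathbf y)$ be the joint density under $\Pr$ of the $N$ points and their labels, relative to a dominating measure $\lambda$ on $\mathcal X^N$. Optimality means that

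$$\psi_n(x_N;S_n)\in\arg\max_{y_N}m(\mathbf x,\mathbf y)\quad\text{for $\lambda$-a.e. $\mathbf x$ and all }y_1,\dots,y_n. \tag{1}$$

We use three further terms.

- The prior *determines* $\psi$ if $\psi$ is an OBC and every other OBC agrees with it for all labels and Lebesgue-almost all $\mathbf x$. This excludes empty solutions, such as a prior under which labels are pure noise and every rule is optimal.
- For a group $G$ of Borel bijections of $\mathcal X$, the rule is *$G$-invariant* if $\psi_n(t(x);t(S_n))=\psi_n(x;S_n)$ for all $t\in G$, $n$, $x$ and $S_n$.
- The rule is *consistent* if $R_n(\psi,P)\to\varepsilon^*(P)$ for every $P$ whose features have a Lebesgue density.

## 2. Rules determined by a prior

A *score* is a sequence of real Borel functions $W_N(\mathbf x,\mathbf y)$, $N\ge1$, each symmetric in the $N$ pairs $(x_i,y_i)$, whose value changes whenever exactly one label is flipped. A rule *follows* $W$ at $\mathbf x$ if, for all training labels, it gives $x_N$ the label with the larger score.

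The joint densities of an exchangeable sequence are tied together across sample sizes by marginalization. The next theorem shows that almost everywhere none of these ties is passed on to the classifier: the functions $W_N$ may be chosen independently of each other.

**Theorem 1** (*Characterization of optimal Bayesian classifiers*).

*(a) A rule determined by a prior follows some score Lebesgue-almost everywhere.*

*(b) For every score $W$, there is a prior on finitely supported distributions that determines a rule $\psi_W$ following $W$ at every tuple of distinct points. This rule is invariant to every Borel bijection that leaves $W$ unchanged.*

**Proof.** Let $H$ be the standard normal law on $\mathcal X$.

(a) Take $\lambda$ to be $H^N$ plus the law of $(X_1,\dots,X_N)$. By exchangeability, $m$ may be chosen symmetric. Ties in (1) occur only on a Lebesgue-null set, since otherwise the OBC could be changed there. By symmetry, the set of $\mathbf x$ at which some single flip leaves $m$ unchanged is also null. Put $W_N=\sum_i y_i$ on this set and $W_N=m$ elsewhere.

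(b) Let $r(\mathbf x,\mathbf y)$ count the labelings $\mathbf y'$ with $W_N(\mathbf x,\mathbf y')<W_N(\mathbf x,\mathbf y)$. Define a probability on labelings by $q_N(\mathbf y|\mathbf x)\propto2^{r(\mathbf x,\mathbf y)}$. With $a_N=2^{-N-2^N}$ we have $q_N\ge a_N$, and hence

$$W_N(\mathbf x,\mathbf y)>W_N(\mathbf x,\mathbf y')\ \Longrightarrow\ q_N(\mathbf y|\mathbf x)\ge q_N(\mathbf y'|\mathbf x)+a_N. \tag{2}$$

Choose positive probabilities $w_1,w_2,\dots$ decreasing so fast that

$$\sum_{K>L}2^Kw_K\le a_Lw_L/4\qquad\text{for all }L. \tag{3}$$

It suffices that $w_{K+1}\le2^{-K-4}a_Kw_K$. To draw $\theta$, draw $K$ with probability $w_K$, then atoms $A_1,\dots,A_K$ independently from $H$, and then their labels from $q_K(\cdot|\mathbf A)$. Let $P_\theta$ be uniform on these $K$ labeled atoms.

Under $\Pr$, equal points have equal labels almost surely. Fix a pattern of coincidences among $N$ observations, with $L$ distinct points $\mathbf z$ and labels $\mathbf v$. Its density relative to $H^L$ is

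$$\sum_{K\ge L}w_K\frac{K!}{(K-L)!\,K^N}\,q_{K,L}(\mathbf v|\mathbf z),$$

where $q_{K,L}(\mathbf v|\mathbf z)\le1$ is the probability that the first $L$ of $K$ atoms have labels $\mathbf v$, given that they lie at $\mathbf z$. Divide by $w_LL!/L^N$ and use $\binom KL(L/K)^N\le2^K$. By (3), the density is proportional to

$$q_L(\mathbf v|\mathbf z)+\rho(\mathbf z,\mathbf v),\qquad 0\le\rho\le a_L/4. \tag{4}$$

By (2), a larger score therefore gives a strictly larger density.

Define $\psi_W$ as follows. If some training point carries both labels, output 0. Otherwise discard repetitions. If the test point is a training point, output its label, and if it is not, follow $W$ on the distinct points. By (4), this rule satisfies (1), and the maximizer is unique on tuples of distinct points. The description uses only equality of points and the values of $W$, which gives the invariance. □

The formula for the OBC in terms of effective class-conditional densities in [1,2] takes $c$ to be independent of the class-conditional distributions, which our prior does not. If this is wanted, fix a point $x_*$ and replace $P_\theta$ by its equal mixture with an atom at $x_*$ having the opposite class proportions. Then $c=1/2$ is known. On samples avoiding $x_*$, all densities are multiplied by $2^{-N}$, so the classifier is unchanged there.

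## 3. Invariance together with consistency

A given rule need not follow a score, because its preferences among labelings may form cycles. We remove the cycles by a canonical operation, which therefore preserves all symmetries of the rule.

**Theorem 2** (*Invariance under a fixed prior*). *Let $G$ be a group of Borel bijections of $\mathbb R^D$. Some prior determines a $G$-invariant consistent rule if and only if a $G$-invariant consistent rule exists. More precisely, for every $G$-invariant rule $\psi$, some prior determines a $G$-invariant rule $\psi'$ with*

$$R_n(\psi',P)-\varepsilon^*(P)\le2\,[R_n(\psi,P)-\varepsilon^*(P)] \tag{5}$$

*for every $n$ and every $P$ with an atomless feature distribution.*

**Proof.** Fix $\mathbf x\in\mathcal X^N$, and write $\mathbf y^i$ for $\mathbf y$ with its $i$th label flipped. Call $u$ an *error table* if

$$u(\mathbf y,i)\ge0,\qquad u(\mathbf y,i)+u(\mathbf y^i,i)=1\qquad\text{for all }\mathbf y,i.$$

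Let $u_\psi(\mathbf y,i)$ be the fraction of orderings of the other $n$ labeled points for which $\psi_n$ misclassifies $(x_i,y_i)$. This is an error table. Among error tables satisfying

$$\sum_iu(\mathbf y,i)=\sum_iu_\psi(\mathbf y,i)\qquad\text{for all }\mathbf y, \tag{6}$$

let $u_*$ minimize $\sum_{\mathbf y,i}u(\mathbf y,i)^2$. It is unique by strict convexity. Hence it commutes with permutations of the points, and it is unchanged when an element of $G$ is applied to $\mathbf x$. It is Borel in $\mathbf x$ because $u_\psi$ takes finitely many values.

Let $\phi$ be the randomized rule that labels $x_N$ as 1 with probability $u_*((y_1,\dots,y_n,0),N)$. Its conditional error probability is $u_*(\mathbf y,N)$. By exchangeability and (6),

$$R_n(\phi,P)=\frac1N\,\mathrm E\sum_iu_*(\mathbf Y,i)=R_n(\psi,P). \tag{7}$$

Draw an arrow from $\mathbf y$ to $\mathbf y^i$ when $u_*(\mathbf y,i)>1/2$. Suppose the arrows contained a simple directed cycle. Lowering $u_*$ slightly along the cycle, and raising the reverse entries by the same amount, would preserve (6) and reduce the sum of squares. So there is no cycle. Let $h(\mathbf y)$ be the length of the longest directed path ending at $\mathbf y$, and set

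$$W_N(\mathbf x,\mathbf y)=2h(\mathbf y)+\Big(\sum_iy_i\bmod2\Big).$$

This is a $G$-invariant score that increases along every arrow. Let $\psi'=\psi_W$ be given by Theorem 1.

Suppose that the points are distinct and that $\psi'$ selects the label $y_N$. Then there is no arrow from $\mathbf y$ to $\mathbf y^N$, so $\phi$ selects the same label with probability at least $1/2$. With $\eta(x)=P(Y=1|X=x)$, the excess error of any rule is

$$\mathrm E\big[\,|2\eta(X_N)-1|\;\mathbf I_{\text{its label differs from the Bayes label}}\big].$$

For atomless features the points are almost surely distinct, so this quantity is at most twice as large for $\psi'$ as for $\phi$. Together with (7), this proves (5) and the theorem. □

Classical constructions [13] supply the required rule for two groups of particular interest.

*Affine maps.* Express all points in barycentric coordinates relative to the first $D+1$ training points, and apply a universally consistent $k$-nearest-neighbor rule to the remaining ones. Output 0 if there are too few points or the frame is degenerate. Consistency follows by conditioning on the frame.

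*Coordinatewise increasing bijections.* Cut each axis at the coordinates of the first $k$ training points, and let the remaining points vote in each cell, where $k\to\infty$ and $k^D/n\to0$. The nested grids almost surely generate the Borel sets up to $P$-null sets. Consistency follows from martingale convergence and the usual histogram bound.

In every dimension, therefore, some proper prior determines a consistent OBC that depends on the features only through their coordinatewise ranks.

## 4. Priors on overlapping densities

We next consider models with densities. Write $p_\theta(x,y)$ for the joint feature-label density, assumed jointly measurable. Call $\pi$ *regular at $z\in\mathcal X$* if the following hold.

(i) Almost surely, both functions $p_\theta(\cdot,y)$ are continuous at $z$. On a fixed neighborhood of $z$, they are bounded by a variable $\Gamma(\theta)$ with finite moments of all orders.

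(ii) With positive probability, $p_\theta(z,0)$ and $p_\theta(z,1)$ are positive and unequal.

Gaussian models with proper normal-inverse-Wishart priors and $0<c<1$ are regular at every point. Under a regular prior, a sample shrunk toward $z$ reveals little beyond its label counts, and invariance carries this to all samples.

**Theorem 3** (*Dilations and regular priors*). *Let $\pi$ be regular at $z$, and let $\psi$ be an OBC invariant to the maps $x\mapsto z+a(x-z)$, $a>0$. For each $n$ there is a number $k_n$ such that, Lebesgue-almost everywhere, $\psi_n$ outputs 1 if more than $k_n$ training labels are 1, and outputs 0 if fewer are. Consequently $\liminf_nR_n(\psi,P)\ge\min(c,1-c)$ for every $P$ with a feature density, and $\psi$ is not consistent.*

**Proof.** In (1), use the Lebesgue density $m(\mathbf x,\mathbf y)=\mathrm E_\pi\prod_ip_\theta(x_i,y_i)$. Put $p_y=p_\theta(z,y)$, and suppose that $k$ training labels are 1. As $\mathbf x\to(z,\dots,z)$, dominated convergence shows that $m$ at $y_N=1$ minus $m$ at $y_N=0$ tends to

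$$\alpha_k=\mathrm E_\pi[(p_1-p_0)\,p_0^{n-k}p_1^k].$$

By (ii), for $k<n$,

$$\alpha_{k+1}-\alpha_k=\mathrm E_\pi[(p_1-p_0)^2p_0^{n-k-1}p_1^k]>0.$$

Thus there is a $k_n$ with $\alpha_k<0$ for $k<k_n$ and $\alpha_k>0$ for $k>k_n$. By (1), the stated description of $\psi_n$ holds almost everywhere in a neighborhood of $(z,\dots,z)$. Countably many dilates of this neighborhood cover $\mathcal X^N$.

When the count differs from $k_n$, the classifier is constant and has error at least $\min(c,1-c)$. If $0<c<1$, the probability that the count equals $k_n$ tends to zero. □

This obstruction concerns exact invariance. Spreading out the atoms in Theorem 1 gives a regular prior with nearly the same decisions.

**Theorem 4** (*Approximation by regular priors*). *Let $W$ be a score and $0<\gamma<1$. There is a prior, regular at some point, with the following property. If the feature density of $P$ is at most $\Lambda$ times the standard normal density, then for every $n$, each OBC disagrees with $\psi_W$ at the test point with $P$-probability at most $2((1+\Lambda)\gamma)^{n+1}$.*

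**Proof.** Choose successively finer partitions $\mathcal P_K$ of $\mathcal X$ into dyadic cubes of equal size, each of $H$-measure at most $\gamma^{K+1}/K$. Let $\bar q_K$ be the $H^K$-average of $q_K$ over products of these cubes. By martingale convergence, we may also require that $|\bar q_K-q_K|\le a_K/4$ for all labelings, outside a set of $H^K$-measure at most $\gamma^K$.

In the prior of Theorem 1, replace each of the $K$ atoms by $H$ conditioned on the cube of $\mathcal P_K$ that contains it. Take $z$ on no dyadic boundary. Condition (i) holds if the $w_K$ decrease fast enough. Condition (ii) holds because, when $K=3$, all atoms may fall in the cube of $z$ with labels $0,0,1$.

Suppose that the $N$ points occupy more than $K$ cubes of $\mathcal P_K$ for every $K<N$. Then the components $K<N$ give them density zero, and for $K\ge N$ they lie in distinct cubes. The calculation leading to (4) shows that their joint density is proportional to $\bar q_N+\rho$, with $0\le\rho\le a_N/4$. If also $|\bar q_N-q_N|\le a_N/4$, then (2) forces the OBC to follow $W$.

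The last condition fails with probability at most $(\Lambda\gamma)^N$. If the points occupy at most $K<N$ cubes of $\mathcal P_K$, then the cubes of some $K$ of them contain all the others. This has probability at most

$$\binom NK(\Lambda\gamma^{K+1})^{N-K}\le\binom NK\Lambda^{N-K}\gamma^N.$$

Summing over $K$ completes the proof. □

## 5. Priors on separated classes

Condition (ii) cannot be dropped from Theorem 3. Let $X$ be uniform on $[0,1]$, and let the label be a random function of $X$ that starts at a fair value and switches at the points of a Poisson process. By the Markov property, the nearest-neighbor rule is an OBC for this prior, and it is invariant to all affine maps of the line.

No such example exists for the group of all increasing maps. Call a distribution on $\mathbb R\times\{0,1\}$ *separated* if its feature distribution is atomless, $0<c<1$, and $Y=\mathbf I_{X>\tau}$ almost surely for some $\tau$. The next theorem places no condition on the remainder of the prior.

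**Theorem 5** (*Increasing maps and separated classes*). *Let $D=1$, and let $\pi$ give positive probability to separated distributions. Then, for infinitely many $n$, no $\psi_n$ satisfying (1) is invariant to all increasing diffeomorphisms of $\mathbb R$.*

The idea is that invariance makes the gap between the two classes statistically almost indistinguishable from its neighbors. Yet this gap grows in two ways when a point is deleted, since it absorbs a neighbor on either side. Comparing these two facts shows that a certain local pattern of gaps occurs only finitely often, which is impossible along the sample path of a separated distribution.

**Proof.** Suppose that an invariant optimal $\psi_n$ exists for all large $n$. Throughout, $N$ is large.

*Step 1: comparable measures.* Call a sample *ordered* if its points are distinct and all class-0 points lie to the left of all class-1 points. Let $J_N$ be the number of zeros among the first $N$ labels. Let $\mu_{N,j}$ be the law under $\Pr$ of the sorted points, restricted to the event that the sample is ordered and $J_N=j$. Write $b_{N,j}$ for its total mass.

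Give the first $j$ training points label 0 and the others label 1. By invariance, $\psi_n$ is constant on the region

$$x_1<\dots<x_j<x_N<x_{j+1}<\dots<x_n.$$

By exchangeability, the two measures compared in (1) on this region are $\mu_{N,j+1}/N!$ and $\mu_{N,j}/N!$. One of them therefore dominates the other. In total variation norm,

$$\|\mu_{N,j+1}-\mu_{N,j}\|=|b_{N,j+1}-b_{N,j}|. \tag{8}$$

*Step 2: a summable bound.* Let $T\le\infty$ be the supremum of the sizes at which the sample is ordered. The sample of size $N$ is ordered exactly when $N\le T$.

For finite $M$, the event $T=M$ is symmetric in the first $M$ observations. Given this event and $p=J_M/M$, the count $J_N$ is hypergeometric for $N\le M$. Given $T=\infty$, the labels remain exchangeable, so by de Finetti's theorem $J_N$ is binomial given their limiting proportion $p$ of zeros. In either case, denote the conditional law by $\beta_N$, and put

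$$\delta_N=\mathrm E\Big[\mathbf I_{N\le T}\max_{1\le j\le N-1}\beta_N(j)\Big].$$

We have $b_{N,j}=\mathrm E[\mathbf I_{N\le T}\beta_N(j)]$, and $\beta_N$ is unimodal. Hence

$$\max_{1\le j\le N-1}b_{N,j}\le\delta_N,\qquad\sum_{j=1}^{N-2}|b_{N,j+1}-b_{N,j}|\le2\delta_N. \tag{9}$$

Let $s=\min(p,1-p)$. The maximum in the definition of $\delta_N$ is at most $Ns$, since both classes must be present. If $N\le T/2$, the variance of $\beta_N$ is at least $Ns/4$. The largest probability of a log-concave law on the integers, such as $\beta_N$, is at most an absolute constant divided by its standard deviation [14]. So the maximum is then also at most $C(Ns)^{-1/2}$.

Splitting at $N=1/s$ shows that $\sum_NN^{-1}\min\{Ns,C(Ns)^{-1/2}\}$ is bounded uniformly in $s$. The remaining sizes contribute at most $\sum_{T/2<N\le T}N^{-1}\le1$. Therefore

$$\sum_N\delta_N/N<\infty. \tag{10}$$

*Step 3: shifting the gaps.* Enumerate a countable dense set that $X_1$ avoids almost surely. Define the *depth* of an open interval to be the least index of an element of this set that it contains. Disjoint intervals have different depths. When a sample point is deleted, the merged gap has the smaller of the two depths.

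Let $E_N$ be the event that the sample is ordered and has at least four points in each class. On $E_N$, number the gaps between consecutive points from left to right, with gap 0 between the classes. Let $d_{-3},\dots,d_3$ be their depths. For a condition $F$ on these depths, write $\langle F\rangle_N=\Pr(E_N\cap F)$.

Suppose that $F$ involves only $d_{-3},\dots,d_2$, and let $F'$ be $F$ with every index raised by one. Let $F_j$ be the set of sorted tuples satisfying $F$ when gap 0 follows the $j$th point. Then

$$\langle F\rangle_N=\sum_{j=4}^{N-4}\mu_{N,j}(F_j),\qquad\langle F'\rangle_N=\sum_{j=4}^{N-4}\mu_{N,j}(F_{j+1}).$$

By (8) and (9),

$$|\langle F\rangle_N-\langle F'\rangle_N|\le4\delta_N. \tag{11}$$

*Step 4: peaks are rare.* Gap $i$ is a *peak* if $d_i$ exceeds both neighboring depths, and a *valley* if it is below both. Define

$$B_i=\{d_i<d_{i+1}\},\quad U_i=\{\min(d_{i-1},d_i)<d_{i+1}\},\quad V_i=\{d_{i-1}<\min(d_i,d_{i+1})\},$$

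and put $Z_N=\langle B_0\rangle_N-\langle B_{-1}\rangle_N$, so that $|Z_N|\le1$.

We compute $Z_{N-1}$ by deleting the last observation. Given the sorted sample, it is equally likely to be any of the $N$ points. The condition $B_0$ depends on three points. Deleting the left, middle or right one turns it into $U_0$, $U_1$ or $V_1$, respectively, in terms of the depths before deletion. In the same way, $B_{-1}$ turns into $U_{-1}$, $V_{-1}$ or $V_0$. Omitting the subscript $N$ on the brackets,

$$\begin{aligned}Z_{N-1}-Z_N=\frac1N\big[&\langle U_0\rangle+\langle U_1\rangle+\langle V_1\rangle-3\langle B_0\rangle\\&-\langle U_{-1}\rangle-\langle V_{-1}\rangle-\langle V_0\rangle+3\langle B_{-1}\rangle\big]+e_N,\end{aligned} \tag{12}$$

where $|e_N|\le\Pr(E_{N-1}\triangle E_N)$. On each sample path, the sizes at which $E_N$ holds form an interval, so $\sum_N|e_N|\le2$.

By (11), the expression in square brackets equals $\langle U_0\rangle-\langle V_0\rangle+O(\delta_N)$. Now $V_0\subset U_0$, and $U_0\setminus V_0$ is the event that gap 0 is a valley. Summing (12) and using (10) gives

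$$\sum_NN^{-1}\langle\text{gap 0 is a valley}\rangle_N<\infty.$$

The probabilities of a valley and of a peak at gap 0 differ by $Z_N$, which is $O(\delta_N)$ by (11). Shifting once more, we obtain

$$\sum_NN^{-1}\langle\text{some gap $i$ with $|i|\le2$ is a peak}\rangle_N<\infty. \tag{13}$$

*Step 5: peaks cannot stop.* Call $N$ an *update* if $E_N$ holds and the last observation is one of the eight endpoints of gaps $-3,\dots,3$. By exchangeability, the probability that $N$ is an update with a peak at some $|i|\le2$ is eight times the $N$th term of (13). By the Borel–Cantelli lemma, this almost surely happens only finitely often.

Consider the event, of positive probability, that $P_\theta$ is separated. Almost surely on this event, $E_N$ holds for all large $N$. Because the features are atomless, the leftmost class-1 point and the rightmost class-0 point are each replaced infinitely often. There are thus infinitely many updates, and the seven depths change only at updates. Hence, from some time on, there is no peak at any $|i|\le2$. We work after this time.

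First, $d_1>d_2$ holds at arbitrarily late times. Otherwise $d_1<d_2$ would hold from some time on. A new point inside gap 1 would then leave $d_1$ unchanged. A new leftmost class-1 point would turn gap 1 into gap 2, and so would strictly lower $d_1$. No other new point affects $d_1$. A positive integer would thus decrease infinitely often without ever increasing, which is impossible. By the mirror argument,

$$d_{-1}>d_{-2}\quad\text{at arbitrarily late times.} \tag{14}$$

Second, once $d_1>d_2$ holds, it persists. Use primes for the depths after the next observation. Only the three leftmost class-1 points matter.

- If the new point is the first or second of these, then $d_2'\ge d_1>d_2=d_3'$. Since gap 2 is not a peak, $d_1'>d_2'$.
- If it is the third, then $d_1'=d_1>\min(d_2',d_3')$. Having $d_2'>d_1'$ would make gap 2 a peak, so again $d_1'>d_2'$.

Thus $d_1>d_2$ at all late times. As gaps $1$, $0$ and $-1$ are not peaks, we obtain in turn $d_0>d_1$, $d_{-1}>d_0$ and $d_{-2}>d_{-1}$ at all late times. This contradicts (14). □

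## 6. Conclusion

For distributions with densities, optimality under a fixed proper prior places no further limit on the symmetries that a consistent rule can have. The cost falls on the prior. It cannot be regular at a point about which the rule is dilation invariant. On the line, it can give no mass to separated distributions if the rule is invariant to increasing maps.

Our results concern the classifier, and we make no claim that the Bayesian error estimate under the priors of Section 2 is invariant or accurate for continuous data. The two obstructions also do not cover every continuous model. It remains open whether a prior on atomless distributions that is regular nowhere, and gives no mass to separated classes, can determine a consistent rank-based OBC.

## References

[1] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part I: Discrete and Gaussian models, Pattern Recognition 46 (2013) 1301–1314.

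[2] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part II: Properties and performance analysis, Pattern Recognition 46 (2013) 1288–1300.

[3] M.L. Eaton, Group Invariance Applications in Statistics, Institute of Mathematical Statistics, 1989.

[4] B.M. Hill, Posterior distribution of percentiles: Bayes' theorem for sampling from a population, Journal of the American Statistical Association 63 (1968) 677–691.

[5] D.A. Lane, W.D. Sudderth, Diffuse models for sampling and predictive inference, Annals of Statistics 6 (1978) 1318–1336.

[6] J. Datta, N.G. Polson, V. Sokolov, D. Zantedeschi, Conformal prediction = Bayes?, arXiv:2512.23308.

[7] A.V. Gnedin, A solution to the game of googol, Annals of Probability 22 (1994) 1588–1595.

[8] M. Coram, S.P. Lalley, Consistency of Bayes estimators of a binary regression function, Annals of Statistics 34 (2006) 1233–1269.

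[9] D. Ryabko, Finite-time optimality of Bayesian predictors, arXiv:1812.08292.

[10] D. Haussler, N. Littlestone, M.K. Warmuth, Predicting {0,1}-functions on randomly drawn points, Information and Computation 115 (1994) 248–292.

[11] A. Daniely, S. Shalev-Shwartz, Optimal learners for multiclass problems, in: Conference on Learning Theory, 2014.

[12] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng, Regularization and optimal multiclass learning, arXiv:2309.13692.

[13] L. Devroye, L. Györfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[14] S.G. Bobkov, A. Marsiglietti, J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, Combinatorics, Probability and Computing 31 (2022) 54–72.
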